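# CRPO Revisited: A Short Proof of Global Convergence for Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning (SRL) asks for a policy with the largest expected reward among those whose expected costs stay below given limits. Xu, Liang and Lan (2021) introduced constraint-rectified policy optimization (CRPO) for this problem. Their main theorem bounds its optimality gap and constraint violation by $\mathcal O(1/\sqrt T)$ in the tabular setting. We give a short, self-contained proof for the same algorithm and stepsize. The switching policy update is analyzed by summing one inequality, and the critic by one martingale estimate.

The published statement needs two qualifications. Its dependence on the discount factor $\gamma$ must be corrected when $(1-\gamma)|\mathcal S||\mathcal A|$ is small, and the number of critic steps must depend on how often each state-action pair is sampled. We prove the theorem with these qualifications, and show by counterexamples that it is false without either one.

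## 1 Introduction

In many applications of reinforcement learning, an agent must respect limits on risk or resources while it collects reward. Primal-dual algorithms for such SRL problems enforce the limits through Lagrange multipliers, whereas primal algorithms update only the policy. CRPO (Xu et al., 2021) is a primal algorithm. It takes a natural policy gradient (NPG) step on a violated constraint if it detects one, and on the reward otherwise.

The algorithm is much simpler than its analysis. The proof of its tabular guarantee, Theorem 1 of Xu et al. (2021), has eight supporting lemmas. It first derives a policy improvement bound for inexact NPG. It then controls the improvement through Lipschitz continuity of the value in the policy parameter. Finally, it shows that either half of the iterations are reward steps or the output is already as good as the optimum. This raises two questions.

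▷ Can the theorem be proved without any of these three steps?

▷ Which dependence on the problem parameters does CRPO actually achieve?

We answer both. The neural network result of Xu et al. (2021), their Theorem 2, is a separate statement and is not treated here.

### 1.1 Main Contributions

**A Short Proof:** To each iteration we attach the gap, relative to the optimal policy, of the function being updated. Hoeffding's lemma bounds the average of these gaps, however the algorithm switches. Every constraint step has a gap above that bound, so the reward steps alone also satisfy it on average. The argument never compares the values of consecutive policies or differentiates a value function, and it does not count reward steps. We also prove the critic estimate, which the original proof quotes from the literature.

**The Exact Statement:** We obtain the published dependence on $T$, $|\mathcal S|$ and $|\mathcal A|$ for every fixed $\gamma$. We also obtain the published dependence on $\gamma$ whenever $(1-\gamma)|\mathcal S||\mathcal A|\ge 1/4$. Outside this range our bound has a larger term, and a three-state example shows that CRPO really incurs it. A second example shows that the critic budget cannot be independent of the sampling probabilities.

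### 1.2 Related Work

**Safe RL and Switching Methods:** Switching between the objective and a violated constraint goes back to Polyak (1967). CRPO was modeled on the stochastic version of Lan and Zhou (2020). Our way of discarding the constraint steps is the one used for convex problems by Bayandina et al. (2017, proof of Theorem 1). Khattar et al. (2023) build on the published CRPO bound for meta-learning, and Ma et al. (2025) adapt the algorithm to model uncertainty. We are not aware of an earlier short proof of the CRPO theorem, or of the two counterexamples.

**Finite-Time Analysis of Policy Optimization:** The tools we combine are known. Bounding the regret of exponential weights by Hoeffding's lemma is classical (Cesa-Bianchi and Lugosi, 2006). Applying such a bound state by state, through the performance difference identity, is due to Even-Dar et al. (2009). A related second-order bound on the log-policy underlies the NPG regret lemma of Agarwal et al. (2021) and the neural analysis of Xu et al. (2021). Our critic estimate uses the standard unrolling of a sup-norm contraction, as in Qu and Wierman (2020). Khodadadian et al. (2021) pointed out that on-policy natural actor-critic methods can lose exploration, which is the effect behind our second example.

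## 2 Problem Formulation and Preliminaries

### 2.1 Markov Decision Process

Consider finite state and action spaces $\mathcal S,\mathcal A$, a transition kernel $\mathsf P$, an initial distribution $\xi$ and a discount factor $\gamma\in(0,1)$. The reward $c_0$ and the costs $c_1,\dots,c_p$ are functions of $(s,a,s')$, bounded in absolute value by $c_{\max}$. We abbreviate

$$h=1-\gamma,\qquad n=|\mathcal S||\mathcal A|,\qquad B=c_{\max}/h .$$

For a policy $\pi$, let $Q^i_\pi(s,a)$ be the expected discounted sum of $c_i$ starting from $(s,a)$, so that $|Q^i_\pi|\le B$. Put

$$V^i_\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}Q^i_\pi(s,a),\qquad A^i_\pi=Q^i_\pi-V^i_\pi,\qquad J_i(\pi)=\mathbb E_{s\sim\xi}V^i_\pi(s).$$

### 2.2 Safe Reinforcement Learning Problem

The SRL problem is

$$\max_\pi J_0(\pi)\quad\text{subject to}\quad J_i(\pi)\le d_i,\quad i=1,\dots,p .$$

We assume that it is feasible and fix an optimal policy $\pi^*$. Its visitation distribution is $\nu^*(s,a)=h\sum_{k\ge0}\gamma^k\Pr_{\pi^*}(s_k=s,a_k=a)$.

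### 2.3 Standard Facts

The proof uses three textbook facts.

**Performance difference identity** (Kakade and Langford, 2002). For every policy $\pi$,

$$\mathbb E_{\nu^*}[A^i_\pi]=h\,\big(J_i(\pi^*)-J_i(\pi)\big).\tag{1}$$

It follows by telescoping $\sum_k\gamma^k\big(c_i(s_k,a_k,s_{k+1})+\gamma V^i_\pi(s_{k+1})-V^i_\pi(s_k)\big)$ along a trajectory of $\pi^*$ and taking expectations.

**Hoeffding's lemma** (Hoeffding, 1963). If $|X|\le b$, then $\log\mathbb E e^X\le\mathbb EX+b^2/2$.

**Azuma's inequality** (Azuma, 1967). If martingale differences satisfy $|X_k|\le u_k$ for constants $u_k$, then $|\sum_kX_k|\le(2\ell\sum_ku_k^2)^{1/2}$ with probability at least $1-2e^{-\ell}$.

## 3 The CRPO Algorithm

We recall the tabular algorithm of Xu et al. (2021). It has a stepsize $\alpha>0$ and a tolerance $\eta$, and it uses softmax policies $\pi_t(a|s)\propto\exp w_t(s,a)$. Each iteration $t=0,\dots,T-1$ has three steps.

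**Policy Evaluation:** For each $i=0,\dots,p$, run temporal difference (TD) learning from a table with $\|\theta_0\|_\infty\le B$. Step $k\ge 1$ draws a fresh sample

$$s\sim\mu_{\pi_t},\qquad a\sim\pi_t(\cdot|s),\qquad s'\sim\mathsf P(\cdot|s,a),\qquad a'\sim\pi_t(\cdot|s'),$$

where $\mu_{\pi_t}$ is the stationary distribution of $\pi_t$. It changes only the entry $(s,a)$:

$$\theta_k(s,a)=(1-\beta_k)\,\theta_{k-1}(s,a)+\beta_k\big[c_i(s,a,s')+\gamma\theta_{k-1}(s',a')\big].\tag{2}$$

Here $b_1k^{-\sigma}\le\beta_k\le\min\{1,b_2k^{-\sigma}\}$ for constants $b_1,b_2>0$ and $\sigma\in(0,1)$. After $K_{\rm in}$ steps, set $\bar Q^i_t=\theta_{K_{\rm in}}$.

**Constraint Estimation:** Compute $\bar J_{i,t}=\sum_{s,a}\xi(s)\pi_t(a|s)\bar Q^i_t(s,a)$.

**Policy Optimization:** If $\bar J_{i,t}\le d_i+\eta$ for all $i\ge1$, put $t$ in the set $\mathcal N_0$ and let $i_t=0$. Otherwise choose any $i_t\geq 1$ with $\bar J_{i_t,t}>d_{i_t}+\eta$. Then update

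$$w_{t+1}=w_t\pm\lambda\bar Q^{i_t}_t,\qquad\lambda=\alpha/h,\tag{3}$$

with sign $+$ if $t\in\mathcal N_0$ (a reward step) and $-$ otherwise (a constraint step).

The output $\pi_{\rm out}$ is $\pi_t$ for a uniformly random $t\in\mathcal N_0$.

## 4 Convergence Analysis of CRPO

As in the original analysis, we assume that the stationary distribution of every softmax policy has full support. Hence

$$\mu_t=\min_{s,a}\mu_{\pi_t}(s)\,\pi_t(a|s)>0 .$$

The initialization enters the bounds through $D=\mathbb E_{\nu^*}\log\big(\pi^*(a|s)/\pi_0(a|s)\big)$, which is at most $\log|\mathcal A|$ when $w_0=0$. We call the critic *$\varepsilon$-accurate* if $\|\bar Q^i_t-Q^i_{\pi_t}\|_\infty\le\varepsilon$ for all $i$ and $t$. In that case also $|\bar J_{i,t}-J_i(\pi_t)|\le\varepsilon$.

**Theorem 1.** *Let $w_0$ be arbitrary, let $\delta\in(0,1)$, and put*

$$r=\frac{\sqrt{|\mathcal S||\mathcal A|}}{(1-\gamma)^{1.5}\sqrt T},\qquad\Lambda=D+2+\frac{c_{\max}^2}{2nh},\qquad\ell=\log\frac{2n(p+1)T}{h\delta}.$$

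*Run CRPO with $\alpha=h^{1.5}/\sqrt{nT}$ and any $\eta\ge(\Lambda+1)r$. In iteration $t$, use*

$$K_{\rm in}\ge\max\Big\{\Big(\frac{C\,T\ell}{h^2n\mu_t}\Big)^{1/\sigma},\ \Big(\frac{C\,\ell}{h\mu_t}\Big)^{1/(1-\sigma)}\Big\}\tag{4}$$

*TD steps, where $C$ depends only on $c_{\max},b_1,b_2$. Then, with probability at least $1-\delta$, the set $\mathcal N_0$ is nonempty and*

$$J_0(\pi^*)-\mathbb E[J_0(\pi_{\rm out})]\le\Lambda r,\qquad J_i(\pi_{\rm out})-d_i\le\eta+hr\quad(i=1,\dots,p).$$

*The expectation is over the choice of the output. The constraint bound holds for every such choice.*

If $nh\ge1/4$, then $\Lambda\le D+2+2c_{\max}^2$. The tolerance $\eta=2(3+D+3c_{\max}+c_{\max}^2)\,r$ of Xu et al. (2021, Theorem 3) is then admissible. Both errors are $\mathcal O(r)$ with constants depending only on $D$ and $c_{\max}$, which is the published conclusion. For smaller $nh$, the last term of $\Lambda$ is unavoidable (Proposition 1).

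The original proof treats the constant in its TD bound as independent of the policy, which amounts to absorbing $1/\mu_t$ into the order notation. Under that convention, (4) asks for $\mathcal O((T\ell/h^2)^{1/\sigma})$ steps when $T$ is large, which is within the published budget. We display $\mu_t$ because it cannot be omitted (Proposition 2). If the pair $(s,a)$ in (2) is instead drawn uniformly, the same proof applies with $\mu_t=1/n$.

*Outline of Proof Idea.* Let $G_t=\pm(J_{i_t}(\pi^*)-J_{i_t}(\pi_t))$, with the sign of (3). Up to a second-order term and the critic error, step $t$ raises $\mathbb E_{\nu^*}\log\pi_t$ by $\alpha G_t$. The total rise is at most $D$, so $\sum_t(G_t-\Lambda r)\le0$. The tolerance makes the term of every constraint step positive. Deleting those terms leaves the optimality bound. Appendix A gives the complete proof.

## 5 Necessity of the Two Qualifications

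The examples in this section are proved in Appendix B and are not used in the proof of Theorem 1. Both have $c_{\max}=1$, one constraint, and an ergodic chain under every softmax policy.

**Proposition 1 (Discount factor).** *Let $h\le1/500$ and $0<\alpha\le h^4$. There is an SRL problem with three states and three actions with the following property. Suppose that $w_0=0$, that $0\le\eta\le\alpha/(2000h^4)$, and that the critic is $\alpha/(500h^3)$-accurate. Then*

$$J_0(\pi^*)-J_0(\pi_t)\ge\frac{\alpha}{1000h^4}\qquad\text{for every }t\in\mathcal N_0 .$$

For the published stepsize, $\alpha/h^4=r/(nh)$. Take $T\ge h^{-5}$, let $\eta$ be any fixed multiple of $r$, and let the critic be $hr$-accurate or even exact. For small $h$ the proposition applies and gives a gap of at least $r/(9000h)$, although $D\le\log3$. The published bound $\mathcal O(r)$ therefore does not hold uniformly in $\gamma$. One factor $1/h$ is lost in the proof of Lemma 7 of Xu et al. (2021), where $\|w_{t+1}-w_t\|_2$ is evaluated as $\alpha\|\bar Q^i_t\|_2$ instead of $(\alpha/h)\|\bar Q^i_t\|_2$.

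**Proposition 2 (Sampling probabilities).** *For every integer $m\ge1$ there are an SRL problem with $\gamma=1/2$ and a constant $c>0$ with the following property. Suppose that TD always starts from $\theta_0=0$, that $K_{\rm in}\le T^m$, and that $\eta<1$. Then, with probability at least $1-1/(cT)$,*

$$J_0(\pi^*)-J_0(\pi_t)\ge c\,T^{-1/4}\qquad\text{for every }t\in\mathcal N_0 .$$

Thus full support alone does not make any fixed polynomial critic budget sufficient.

## 6 Conclusion

The global convergence of tabular CRPO follows from one bound on the change of the log-policy, together with the fact that constraint steps have large gaps. The same calculation identifies the error caused by the stepsize as $\alpha/(1-\gamma)^4$, and this order is attained. It would be interesting to find an equally short analysis for neural policies.

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22(98), 2021.

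Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19, 1967.

Bayandina, A., Dvurechensky, P., Gasnikov, A., Stonyakin, F., and Titov, A. Mirror descent and convex optimization problems with non-smooth inequality constraints. arXiv:1710.06612, 2017.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Even-Dar, E., Kakade, S. M., and Mansour, Y. Online Markov decision processes. *Mathematics of Operations Research*, 34(3), 2009.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Khattar, V., Ding, Y., Sel, B., Lavaei, J., and Jin, M. A CMDP-within-online framework for meta-safe reinforcement learning. *ICLR*, 2023. arXiv:2405.16601.

Khodadadian, S., Doan, T. T., Romberg, J., and Maguluri, S. T. Finite sample analysis of two-time-scale natural actor-critic algorithm. arXiv:2101.10506, 2021.

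Lan, G. and Zhou, Z. Algorithms for stochastic optimization with function or expectation constraints. *Computational Optimization and Applications*, 76, 2020.

Ma, S., Chen, Z., Zhou, Y., and Huang, H. Rectified robust policy optimization for model-uncertain constrained reinforcement learning without strong duality. *TMLR*, 2025. arXiv:2508.17448.

Polyak, B. T. A general method of solving extremum problems. *Soviet Mathematics Doklady*, 8, 1967.

Qu, G. and Wierman, A. Finite-time analysis of asynchronous stochastic approximation and Q-learning. *COLT*, 2020.

Xu, T., Liang, Y., and Lan, G. CRPO: A new approach for safe reinforcement learning with convergence guarantee. *ICML*, PMLR 139:11480–11491, 2021. arXiv:2011.05869.

---

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Supporting Lemmas

The first lemma is deterministic and contains the whole analysis of the policy updates.

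**Lemma 1 (Policy optimization).** *Suppose that the critic is $\varepsilon$-accurate and that $\eta\ge R+\varepsilon$, where*

$$R=\frac D{\alpha T}+\frac{\alpha c_{\max}^2}{2h^4}+\frac{2\varepsilon}h .$$

*Then $\mathcal N_0\ne\emptyset$ and $J_0(\pi^*)-\mathbb E[J_0(\pi_{\rm out})]\le R$. Moreover, $J_i(\pi_t)\le d_i+\eta+\varepsilon$ for all $t\in\mathcal N_0$ and $i\ge1$.*

*Proof.* With the sign of (3), let $G_t=\pm(J_{i_t}(\pi^*)-J_{i_t}(\pi_t))$. For every $(s,a)$,

$$\begin{aligned}\log\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}&=\pm\lambda\bar Q^{i_t}_t(s,a)-\log\mathbb E_{a'\sim\pi_t(\cdot|s)}\,e^{\pm\lambda\bar Q^{i_t}_t(s,a')}\\&\ge\pm\lambda A^{i_t}_{\pi_t}(s,a)-2\lambda\varepsilon-\tfrac12\lambda^2B^2 .\end{aligned}$$

For the inequality, replace $\bar Q^{i_t}_t$ by $Q^{i_t}_{\pi_t}$ in both terms, at a cost of at most $\lambda\varepsilon$ each, and apply Hoeffding's lemma.

Sum over $t$ and take the expectation under $\nu^*$. The left side becomes $\mathbb E_{\nu^*}\log(\pi_T/\pi_0)$, which is at most $D$ because the relative entropy $\mathbb E_{\nu^*}\log(\pi^*/\pi_T)$ is nonnegative. By (1), the advantage term of step $t$ becomes $\alpha G_t$. Dividing by $\alpha$ gives

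$$\sum_{t=0}^{T-1}(G_t-R)\le0 .\tag{5}$$

If $t\notin\mathcal N_0$, then the feasibility of $\pi^*$ and the switching rule give

$$G_t\ge J_{i_t}(\pi_t)-d_{i_t}>\eta-\varepsilon\ge R .$$

These terms of (5) are positive. Hence $\mathcal N_0\ne\emptyset$ and $\sum_{t\in\mathcal N_0}(G_t-R)\le0$, which is the optimality bound. Finally, $t\in\mathcal N_0$ implies $J_i(\pi_t)\le\bar J_{i,t}+\varepsilon\le d_i+\eta+\varepsilon$. ∎

The second lemma supplies the accuracy of the critic.

**Lemma 2 (Policy evaluation).** *Run (2) for $K$ steps under a fixed policy $\pi$, where each pair $(s,a)$ is sampled with probability at least $\mu>0$. For any $\ell>0$, with probability at least $1-2ne^{-\ell}$,*

$$\|\theta_K-Q^i_\pi\|_\infty\le2B\exp\Big(-\frac{b_1h\mu K^{1-\sigma}}2\Big)+12\,b_2B\sqrt{\frac{\ell}{b_1h\mu K^\sigma}} .$$

*Proof.* Since $c_{\max}+\gamma B=B$, the update (2) preserves $\|\theta_k\|_\infty\le B$. Let $U$ be the diagonal matrix of sampling probabilities, and let $P_\pi$ be the transition matrix on state-action pairs. By the Bellman equation, the error $e_k=\theta_k-Q^i_\pi$ satisfies

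$$e_k=H_ke_{k-1}+\beta_k\zeta_k,\qquad H_k=I-\beta_kU(I-\gamma P_\pi).$$

Here $\zeta_k$ is $(\theta_k-\theta_{k-1})/\beta_k$ minus its conditional mean, so it is a martingale difference with $\|\zeta_k\|_\infty\le4B$. For $k\le K$, the matrix $H_k$ is deterministic and nonnegative, with row sums at most $1-\rho$, where $\rho=b_1h\mu K^{-\sigma}$. Unrolling from $j=\lfloor K/2\rfloor$ gives

$$e_K=H_K\cdots H_{j+1}e_j+\sum_{k=j+1}^K\beta_kH_K\cdots H_{k+1}\zeta_k .$$

The first term has norm at most $2Be^{-\rho K/2}$. Each coordinate of the $k$-th summand is a martingale difference bounded by $8b_2BK^{-\sigma}(1-\rho)^{K-k}$. The squares of these bounds sum to at most $64b_2^2B^2K^{-2\sigma}/\rho$. Azuma's inequality, applied to each of the $n$ coordinates, finishes the proof. ∎

### A.2 Proof of Theorem 1

Apply Lemma 2 to each of the $(p+1)T$ evaluations, conditionally on the earlier iterations. By the choice of $\ell$, the total failure probability is at most $\delta$. Outside the failure event, (4) bounds every critic error by

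$$\frac{2c_{\max}}h\Big(\frac h{2T}\Big)^{b_1C/2}+\frac{12\,b_2c_{\max}}{\sqrt{b_1C}}\sqrt{\frac n{hT}}\ \le\ \sqrt{\frac n{hT}}=hr,$$

provided that $C$ is large enough in terms of $c_{\max},b_1,b_2$. Now apply Lemma 1 with $\varepsilon=hr$. Since $1/(\alpha T)=r$ and $\alpha/h^4=r/(nh)$, we have $R=\Lambda r$ and $\eta\ge R+\varepsilon$. The theorem follows. ∎

**Remark.** A TD initialization of norm larger than $B$ is covered by enlarging $c_{\max}$ in Lemma 2, which changes only $C$.

## B Proofs of the Counterexamples

### B.1 Proof of Proposition 1

In this example, the agent can wait at no cost or pay a fee to gamble. Reward steps and constraint steps push the gamble in opposite directions. This oscillation keeps the probability of waiting from ever increasing.

**The problem.** Put

$$M=\frac\gamma{2h},\qquad f=\frac{\lambda M^2}{108h}=\frac{\gamma^2\alpha}{432h^4}\in\Big[\frac\alpha{500h^4},\,1\Big].$$

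The hypotheses give $\eta\le f/4$ and a critic error $\varepsilon\le hf$.

Let $\mathcal S=\mathcal A=\{-1,0,1\}$, with initial state $0$. In state $0$, action $a$ leads to state $a$. In the other two states, every action returns to $0$ with probability $h/\gamma$ and otherwise leaves the state unchanged. Let

$$c_1=s,\qquad c_0=s-f\,\mathbf 1\{s=0,\ a\ne0\},\qquad d_1=0 .$$

Waiting in state $0$ forever is feasible, so $J_0(\pi^*)\ge0$.

For any policy, the Bellman equations give

$$Q^i(0,0)=\gamma J_i,\qquad Q^i(0,a)=aM+\tfrac\gamma2J_i-f\,\mathbf 1\{i=0\}\quad(a\neq0).\tag{6}$$

Write $z=\pi(0|0)$, $x=(w(0,1)-w(0,-1))/2$ and $v=M\tanh x$. Averaging (6) over the actions yields

$$J_1=\kappa v,\qquad J_0=\kappa(v-f),\qquad\kappa=\frac{2(1-z)}{(1-z)+h(1+z)} .$$

**An invariant.** We show that $z\le1/3$ and $|v|\le f$ in every iteration. This holds at $t=0$. Suppose that it holds at time $t$. Then $1\le\kappa\le2$ and $|J_0|,|J_1|\le4f$.

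On a reward step, $J_1\le\eta+\varepsilon\le f/2$, so $v\le f/2$. By (6), $x$ increases by an amount in $[0,2\lambda M]$. Hence $v$ increases by at most $2\lambda M^2=216hf\le f/2$. On a constraint step, $J_1>\eta-\varepsilon\ge-f/2$, so $v\ge-f/2$, and in the same way $v$ decreases by at most $f/2$. Thus $|v|\le f$ is preserved.

Next, draw $a\sim\pi_t(\cdot|0)$ and let $Y=\pm(\bar Q^{i_t}_t(0,a)-\bar Q^{i_t}_t(0,0))$, so that $z_t/z_{t+1}=\mathbb Ee^{\lambda Y}$. By (6),

$$|\mathbb EY|\le h|J_{i_t}|+2\varepsilon\le6hf .$$

With probability at least $2/3$ we have $a\ne0$, and then $\big||Y|-M\big|\le4f\le M/2$. If $a=0$, then $Y=0$. Therefore $\mathbb EY^2\ge M^2/6$ and $\lambda|Y|\le2\lambda M\le1$. Since $e^y\ge1+y+y^2/3$ for $|y|\le1$,

$$\frac{z_t}{z_{t+1}}\ge1-6\lambda hf+\frac{\lambda^2M^2}{18}=1 .$$

Thus $z\le1/3$ is preserved as well.

**The gap.** For every $t\in\mathcal N_0$, the invariant gives

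$$J_0(\pi_t)=J_1(\pi_t)-\kappa f\le\frac f2-f\le-\frac\alpha{1000h^4}.$$

Since $J_0(\pi^*)\ge0$, the proposition follows. ∎

### B.2 Proof of Proposition 2

Let $L=4(m+2)$ and $c=2^{-L}$. The states are $0,\dots,L$, with initial state $0$. The action *up* moves from $s$ to $\min\{s+1,L\}$ and earns reward $1$. The action *down* moves to $\max\{s-1,0\}$ and earns reward $0$. Let $c_1\equiv-1$ and $d_1=-1$. Every policy has $J_1=-2$ and is feasible, so always playing *up* is optimal.

Put $u_t=\max_s\pi_t(\textit{down}\,|\,s)$. The policy $\pi_t$ plays *down* within its first $L+1$ steps with probability $1-\prod_s\pi_t(\textit{up}\,|\,s)\ge u_t$. Its optimality gap is therefore at least $2^{-L}u_t$.

If $u_t\le1/2$, detailed balance gives $\mu_{\pi_t}(s-1)\le2u_t\,\mu_{\pi_t}(s)$ for $s=1,\dots,L$, and hence $\mu_{\pi_t}(0)\le(2u_t)^L$. This last bound is trivial if $u_t>1/2$. Consider the event that the critic of $c_1$ updates an entry of state $0$ in some iteration with $u_t\le T^{-1/4}$. By a union bound, its probability is at most

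$$T^{m+1}\,(2T^{-1/4})^L=2^L/T .$$

Outside this event, every iteration with $u_t\le T^{-1/4}$ has $\bar J_{1,t}=0>d_1+\eta$, and so is not in $\mathcal N_0$. Every $t\in\mathcal N_0$ then has $u_t>T^{-1/4}$, and its gap is at least $2^{-L}T^{-1/4}$. ∎
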